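# How Fat Must a Set Be? Minimax Regret of Convex Losses on Compact Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker repeatedly picks a distribution on a compact, possibly non-convex set $S\subset\mathbb R^n$ and pays its expected loss. The losses are convex with values in $[0,1]$ on the convex hull of $S$, and no Lipschitz bound is assumed. We determine the limiting minimax regret per round for every $S$. It equals an affine invariant $\chi(S)$, defined by piercing homothetic copies of the hull, and Hedge with a suitable prior attains it. For example, the unit disk with an internally tangent hole of radius $\rho$ has $\chi=\rho$. We also obtain the optimal regret $O(\sqrt{(n+\log(1/v))T})$ on $v$-uniformly fat sets, and show that on a semialgebraic set the minimax regret is either linear or of order $\sqrt T$.

## 1. Introduction

Let $S\subset\mathbb R^n$ be a compact set with at least two points, and let $K$ be its convex hull. In round $t$, a decision maker who has seen the earlier losses picks a distribution $x^{(t)}$ on $S$. A *loss* is a continuous convex function $\ell^{(t)}:K\to[0,1]$. The regret is

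$$R^{(T)}=\sum_{t=1}^T\mathbb E_{s\sim x^{(t)}}[\ell^{(t)}(s)]-\min_{s\in S}L^{(T)}(s),\qquad L^{(T)}=\sum_{t=1}^T\ell^{(t)}.$$

We write $V_T(S)$ for the infimum, over algorithms, of the worst-case regret. Internal randomness does not help, since it can be averaged into $x^{(t)}$.

Krichene et al. (2015) call $S$ *$v$-uniformly fat* if each of its points lies in a convex subset of volume at least $v\lambda(S)>0$, where $\lambda$ is Lebesgue measure. They prove that Hedge has regret $O(\sqrt{T\log T})$ on such sets when the losses are uniformly Lipschitz, and they ask whether fatness is necessary for a given class of algorithms. With Lipschitz losses, any such requirement belongs to the algorithm, because a finite cover gives sublinear regret on every compact set.

Their proof, following Blum & Kalai (1999), shrinks a convex set towards the best action. This step is affine invariant, as is uniform fatness, and it applies equally to bounded convex losses. On convex sets it yields $O(\sqrt{nT\log T})$ (Bubeck, 2011), the best general bound we know of for that class. A Euclidean cover is now of no use, since the losses can be arbitrarily steep near the boundary of $K$. We therefore ask: *against bounded convex losses, how much fatness does every algorithm need, and what does its absence cost?*

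We show that $V_T(S)/T$ converges to a geometric quantity $\chi(S)$. Sublinear regret is possible exactly when, for some prior, the shrunken copies of $K$ of each fixed ratio have mass bounded away from zero. Table 1 compares the resulting bounds with earlier ones.

| Losses | bounded convex | uniformly Lipschitz | bounded convex | bounded convex |
|---|---|---|---|---|
| Set $S$ | convex | $v$-uniformly fat | $v$-uniformly fat | compact |
| Source | Bubeck | Krichene et al. | Theorem 4 | Theorem 2 |
| $R^{(T)}/T$ | $O\big(\sqrt{\frac{n\log T}{T}}\big)$ | $O\big(\sqrt{\frac{n\log T+\log(1/v)}{T}}\big)$ | $O\big(\sqrt{\frac{n+\log(1/v)}{T}}\big)$ | $\chi(S)+o(1)$ |

*Table 1. Regret per round. The last two columns have matching lower bounds.*

The closest earlier characterization is that of Kleinberg & Slivkins (2010): Lipschitz losses on a metric space admit sublinear regret exactly when the space is totally bounded. Lipschitz functions can be chosen independently on separated regions, whereas convex functions cannot. Sequential Rademacher complexity (Rakhlin et al., 2015) does not settle our question, since it is already linear in $T$ on a disk, where the regret is sublinear. Raman et al. (2025) characterize learnability for general bounded losses by game trees, which leaves the geometry to be determined.

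Section 2 defines $\chi$ and analyzes Hedge, and Section 3 proves the matching lower bound. Section 4 derives faster rates. Section 5 computes $\chi$ for two classes of hulls, and Section 6 gives examples. Throughout, $c$ and $C$ denote positive absolute constants.

## 2. A General Regret Bound on Compact Sets

For $s,y\in K$ and $\varepsilon\in[0,1]$, let

$$H(s,\varepsilon)=(1-\varepsilon)s+\varepsilon K,\qquad \delta(s,y)=\min\{\varepsilon\in[0,1]: y\in H(s,\varepsilon)\}.$$

The homothets $H(s,\varepsilon)$ increase with $\varepsilon$. We say that $y$ *$\varepsilon$-dominates* $s$ if $\delta(s,y)\le\varepsilon$. The function $\delta$ is not symmetric. In the interior of $K$, $-\log(1-\delta)$ is the Funk distance (Papadopoulos & Troyanov, 2014).

**Definition 2.1 (Thinness).** An *$\varepsilon$-cover* is a subset of $S$ that meets $H(s,\varepsilon)$ for every $s\in S$. Let $N(\varepsilon)$ be the least size of an $\varepsilon$-cover, so that $N(1)=1$. The *thinness* of $S$ is

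$$\chi(S)=\inf\{\varepsilon\in(0,1]:N(\varepsilon)<\infty\}.$$

Let $F(y)$ be the face of $K$ that has $y$ in its relative interior. For $\tau>0$, let $K_\tau$ be the closed Euclidean $\tau$-neighborhood of $K$, and define $\delta_\tau$ as above with $K_\tau$ in place of $K$.

**Lemma 1.** *For all $s,y,z\in K$:*

*(a) every convex $\ell:K\to[0,1]$ satisfies $\ell(y)\le\ell(s)+\delta(s,y)$;*

*(b) $\delta(s,z)\le\delta(s,y)+\delta(y,z)$;*

*(c) $\delta(s,y)<1$ if and only if $s\in F(y)$;*

*(d) if $\Delta\subset K$ is nonempty, compact and convex, then $\min_{u\in\Delta}\delta_\tau(u,\cdot)$ is a loss that vanishes on $\Delta$.*

*Proof.* Part (a) is convexity applied to $y=(1-\varepsilon)s+\varepsilon k$ with $k\in K$. Substituting one such representation into another gives $1-\delta(s,z)\ge(1-\delta(s,y))(1-\delta(y,z))$, hence (b). Both conditions in (c) say that $s=y$ or that the segment from $s$ to $y$ extends beyond $y$ within $K$.

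The function in (d) is the lower envelope of the convex hull of $\Delta\times\{0\}$ and $K_\tau\times\{1\}$. It is therefore convex on $K_\tau$ with values in $[0,1]$, and continuous on the interior of $K_\tau$, which contains $K$. □

For a probability measure $\mu$ on $S$, put

$$v_\mu(\varepsilon)=\inf_{s\in S}\mu(H(s,\varepsilon)),\qquad \chi_\mu=\inf\{\varepsilon\in(0,1]:v_\mu(\varepsilon)>0\}.$$

Hedge with prior $\mu$ plays the distribution whose density with respect to $\mu$ is proportional to $\exp(-\eta_tL^{(t-1)})$.

**Theorem 1 (Hedge with an arbitrary prior).** *With $\eta_t=t^{-1/2}$, Hedge satisfies, for every $\varepsilon\in(0,1]$,*

$$R^{(T)}\le\varepsilon T+\sqrt T\Big(\frac14+\log\frac1{v_\mu(\varepsilon)}\Big).\tag{1}$$

*Its worst-case regret is at least $\chi_\mu T$ for every $T$, and thus equals $(\chi_\mu+o(1))T$.*

*Proof.* Lemma 1 of Krichene et al. (2015) states that for losses in $[0,1]$ and non-increasing rates, the cumulative expected loss of Hedge is at most

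$$\frac18\sum_{t\le T}\eta_t-\frac1{\eta_T}\log\int e^{-\eta_TL^{(T)}}d\mu .$$

If $s^\star$ minimizes $L^{(T)}$ on $S$, then $L^{(T)}\le L^{(T)}(s^\star)+\varepsilon T$ on $H(s^\star,\varepsilon)$. Restricting the integral to this set gives (1).

Now let $0<\varepsilon<\chi_\mu$ and $\gamma>0$. Choose $s\in S$ with $\mu(H(s,\varepsilon))<\gamma e^{-T}$. The sets $\{\delta_\tau(s,\cdot)\le\varepsilon\}$ decrease to $H(s,\varepsilon)$ as $\tau\downarrow0$, so one of them also has measure below $\gamma e^{-T}$. Play the corresponding loss $\delta_\tau(s,\cdot)$ in every round. The Hedge densities are at most $e^T$, so Hedge pays at least $(1-\gamma)\varepsilon$ per round, while $s$ pays nothing. □

**Corollary 1.** *Suppose that $\lambda(S)>0$. Hedge with the uniform prior and $\eta_t=t^{-1/2}$ has sublinear worst-case regret if and only if $\lambda(S\cap H(s,\varepsilon))>0$ for all $s\in S$ and $\varepsilon\in(0,1]$.*

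*Proof.* For fixed $\varepsilon$, this volume is a continuous function of $s$ on the compact set $S$. □

The condition is strictly weaker than uniform fatness. The cusp $\{(a,b):0\le a\le1,\ 0\le b\le a^2\}$ satisfies it, although no convex subset of positive area contains the origin.

## 3. A Matching Lower Bound

As in Littlestone (1988), our adversary keeps a set of actions that have paid nothing so far. The difficulty is that a loss vanishing on these actions also vanishes on their convex hull, so the decision maker may pay nothing without dominating any of them.

We overcome this by cutting $K$ into convex pieces. For most actions $y$ of the decision maker, if $y$ fails to dominate one point of a piece, then it fails to dominate every point of that piece, up to a small loss in accuracy. The number of pieces will depend only on the dimension and the accuracy.

Fix $0<\gamma<\varepsilon<1$. A hyperplane *splits* a set if the set has points strictly on both sides of it.

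**Lemma 2.** *Let $\tau>0$ and $y\in K$. There is a list $\mathcal H(y)$ of at most $(3/\gamma)^n$ hyperplanes with the following property. If a convex set $\Delta\subset K$ is split by none of them and contains a point $s$ with $\delta_\tau(s,y)>\varepsilon$, then*

$$\delta_\tau(s',y)\ge\frac{\varepsilon-\gamma}{1-\gamma}\qquad\text{for all }s'\in\Delta.$$

*Proof.* Translate $y$ to the origin, which is then interior to $K_\tau$. Let

$$g(s)=\inf\{u>0:-s\in uK_\tau\}=\max_{a\in K_\tau^\circ}\langle a,-s\rangle,$$

where $K_\tau^\circ$ is the polar body. The definition of $\delta_\tau$ gives $\delta_\tau(s,0)=g(s)/(1+g(s))$.

Let $\|\cdot\|$ be the norm with unit ball $K_\tau\cap(-K_\tau)$. For $s\in K$ we have $\|s\|\le\max\{1,g(s)\}\le1+g(s)$. The set $K_\tau^\circ$ lies in the unit ball of the dual norm. By comparison of volumes, it contains a $\gamma$-net for the dual norm with at most $(3/\gamma)^n$ elements. Put $u_0=(\varepsilon-\gamma)/(1-\varepsilon)>0$, and list the hyperplanes $\{s:\langle a,-s\rangle=u_0\}$ for the nonzero elements $a$ of the net.

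If $s\in\Delta$ and $\delta_\tau(s,0)>\varepsilon$, then $g(s)>\varepsilon/(1-\varepsilon)$. Some $a$ in the net therefore satisfies

$$\langle a,-s\rangle\ge g(s)-\gamma(1+g(s))>u_0 .$$

Since $\Delta$ is not split, every $s'\in\Delta$ has $g(s')\ge\langle a,-s'\rangle\ge u_0$. Finally, $u_0/(1+u_0)=(\varepsilon-\gamma)/(1-\gamma)$. □

The next lemma is a form of the cutting construction of Clarkson (1987), and we prove it by his sampling argument.

**Lemma 3.** *There is an integer $r=r(n,\gamma)$ with $\log r\le30n^3\log(2/\gamma)$ such that the following holds. For every finitely supported distribution $p$ on $S$, one can cover $K$ by at most $r$ compact convex sets $\Delta\subset K$, each satisfying*

$$p\{y:\text{some member of }\mathcal H(y)\text{ splits }\Delta\}\le\gamma .\tag{2}$$

*Proof.* Pad all lists to length $M=\lfloor(3/\gamma)^n\rfloor$. Set

$$k=\lceil50n^3/\gamma^2\rceil,\qquad d=n(n+1),\qquad r=(kM+n+1)^d.$$

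Then $\log r\le2n^2\log(3kM)\le n^3(20+6\log(1/\gamma))$, which implies the stated bound.

Draw $y_1,\dots,y_k$ independently from $p$. Take their $kM$ hyperplanes and the $n+1$ facet hyperplanes of a fixed simplex containing $K$. A *vertex* is the unique common point of some $n$ of these hyperplanes, and a *candidate* is the convex hull of $n+1$ vertices, repetitions allowed. Each candidate is specified by $d$ hyperplane indices, so there are at most $r$ candidates. Keep those that no sampled hyperplane splits.

The kept candidates cover $K$. Indeed, given $s\in K$, intersect the simplex with one closed side containing $s$ of each sampled hyperplane. By Carathéodory's theorem, $s$ lies in the convex hull of $n+1$ vertices of the resulting polytope, and this candidate is kept.

Now fix $d$ indices and condition on the at most $d$ samples they involve. If they define a candidate that violates (2), the other samples all fail to split it with probability at most $e^{-\gamma(k-d)}$. Since $\gamma(k-d)\ge48n^3/\gamma>\log r$, for some sample all kept candidates satisfy (2). Intersect them with $K$. □

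**Theorem 2 (Minimax regret on compact sets).** *For every $T$ and all $0<\gamma<\varepsilon<1$,*

$$\log N(\varepsilon)>30n^3T\log(2/\gamma)\quad\Longrightarrow\quad V_T(S)\ge(\varepsilon-2\gamma)T.\tag{3}$$

*Consequently $V_T(S)\ge\chi(S)T$ for every $T$. Moreover,*

$$\lim_{T\to\infty}\frac{V_T(S)}T=\chi(S)=\min_\mu\chi_\mu ,$$

*so Hedge with a suitable prior attains the limit.*

*Proof.* The hypothesis of (3) gives $N(\varepsilon)>r^T$. For $A\subset S$, let $N_\tau(A)$ be the least size of a set $Y\subset S$ such that every $s\in A$ has $\delta_\tau(s,y)\le\varepsilon$ for some $y\in Y$.

There is a $\tau>0$ with $N_\tau(S)>r^T$. Otherwise we could take such sets $Y$, viewed as $r^T$-tuples in $S$, along a sequence $\tau\to0$. A limit point of these tuples would be an $\varepsilon$-cover with at most $r^T$ elements. Fix such a $\tau$.

Given any algorithm, we construct losses and sets $S=A_0\supset A_1\supset\dots\supset A_T$ such that $N_\tau(A_t)>r^{T-t}$ and $\ell^{(t)}$ vanishes on $A_t$.

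In round $t$, the earlier losses determine $x^{(t)}$. Partition $S$ into finitely many Borel sets of diameter at most $\gamma\tau$, and move the mass of each part to one of its points. Apply Lemma 3 to the resulting distribution $p$. Since $N_\tau$ is subadditive, one of the pieces $\Delta$ satisfies $N_\tau(A_{t-1}\cap\Delta)>r^{T-t}$. Set

$$A_t=A_{t-1}\cap\Delta,\qquad \ell^{(t)}=\min_{s\in\Delta}\delta_\tau(s,\cdot).$$

This is a loss by Lemma 1(d).

Because $N_\tau(A_t)>1$, for every $y\in S$ there is an $s\in A_t$ with $\delta_\tau(s,y)>\varepsilon$. Lemma 2 and (2) now give

$$\mathbb E_p[\ell^{(t)}]\ge(1-\gamma)\,\frac{\varepsilon-\gamma}{1-\gamma}=\varepsilon-\gamma .$$

If $y$ was moved to $y'$, then $y+(y'-y)/\gamma\in K_\tau$, so $\delta_\tau(y,y')\le\gamma$. Lemma 1(a), applied on $K_\tau$, shows that the move increased the loss by at most $\gamma$. Thus the algorithm pays at least $\varepsilon-2\gamma$ in each round. The set $A_T$ is nonempty and its points pay nothing, which proves (3).

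For $0<\varepsilon<\chi(S)$, the hypothesis of (3) holds for all $T$ and $\gamma$. Hence $V_T(S)\ge\chi(S)T$, and Theorem 1 gives $\chi_\mu\ge\chi(S)$ for every $\mu$.

Conversely, let $\mu_j$ be uniform on a finite cover at level $\min\{1,\chi(S)+1/j\}$, and let $\mu=\sum_{j\ge1}2^{-j}\mu_j$. Then $\chi_\mu\le\chi(S)$, and Theorem 1 completes the proof. □

**Remark 1.** The limit is the same under bandit feedback against an oblivious adversary. The lower bound still applies, and Exp3 (Auer et al., 2002) on a finite $\varepsilon$-cover has expected regret at most $\varepsilon T+o(T)$.

## 4. Faster Rates by One-Sided Chaining

Running Hedge at each node of a tree of covers is a known way to remove logarithmic factors for Lipschitz losses (Cesa-Bianchi et al., 2017). In our tree, a child can be much worse than its parent but only slightly better. We therefore let each node play its own point as an additional expert, and use a small-loss bound.

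Specifically, consider $m$ experts with losses in $[0,1]$, one of which is known to have total loss at most $B$. Suitably tuned Hedge then has regret at most

$$\sqrt{2B\log m}+\log m\tag{4}$$

against every expert (Freund & Schapire, 1997).

Write $\varepsilon_k=2^{-k}$ and $h_k=\log(1+N(\varepsilon_{k+1}))$.

**Algorithm 1** Chained Hedge with horizon $T$ and depth $J$, where $N(\varepsilon_J)<\infty$.

1. For $0\le k\le J$, let the nodes at level $k$ be the points of a smallest $\varepsilon_k$-cover.
2. Attach each node at level $k+1$ to a node at level $k$ that $\varepsilon_k$-dominates it.
3. A node $u$ at level $k$ always outputs the point mass at $u$ if $k=J$ or $h_k>\varepsilon_kT$. Otherwise it uses Hedge to mix that point mass with the outputs of its children.
4. In each round, play the output of the root.

**Theorem 3.** *For every compact $S$,*

$$V_T(S)\le7\sum_{k\ge0}\min\big\{\varepsilon_kT,\ \sqrt{\varepsilon_kTh_k}\big\}.\tag{5}$$

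*Proof.* Let $u$ be a node at level $k<J$. By Lemma 1, every descendant $w$ satisfies $\ell(w)\ge\ell(u)-2\varepsilon_k$ for every loss $\ell$. If $h_k>\varepsilon_kT$, the regret of $u$ against any child is therefore at most $2\varepsilon_kT$.

Otherwise, give each expert $x$ of $u$ the rescaled loss

$$\tfrac13\big(\mathbb E_x[\ell]-\ell(u)+2\varepsilon_k\big)\in[0,1].$$

The point mass at $u$ has total rescaled loss $2\varepsilon_kT/3$. By (4), the regret of $u$ against any child, in the original units, is at most

$$\sqrt{12\varepsilon_kTh_k}+3h_k\le7\sqrt{\varepsilon_kTh_k}.$$

The best action is $\varepsilon_J$-dominated by a node at level $J$. Summing along the path to that node bounds the regret by $\varepsilon_JT$ plus the terms of (5) with $k<J$. If all the numbers $N(\varepsilon_k)$ are finite, let $J\to\infty$. Otherwise take the largest admissible $J$. Then $h_J=\infty$, and the term $k=J$ absorbs $\varepsilon_JT$. □

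**Corollary 2.** *We have $V_T(S)=O(T^{1-\alpha})$ for some $\alpha>0$ if and only if $\log N(\varepsilon)=O(\varepsilon^{-p})$ for some $p$.*

*Proof.* We may assume $p>1$, in which case (5) gives $V_T(S)=O(T^{p/(p+1)})$. For the converse, apply (3) with $\gamma=\varepsilon/4$ and a horizon $T=O(\varepsilon^{-1/\alpha})$ for which $V_T(S)<\varepsilon T/2$. □

### 4.1. Optimal Regret on Uniformly Fat Sets

We bound $N$ by packing centrally symmetric regions of the kind introduced by Macbeath (1952).

**Lemma 4.** *If $S$ is $v$-uniformly fat, then $N(\varepsilon)\le(18/\varepsilon^2)^n/v$.*

*Proof.* For each $s\in S$, choose a compact convex set $K_s\subset S$ containing $s$ with $\lambda(K_s)\ge v\lambda(S)$. By Fubini's theorem, the average of $\lambda(K_s\cap(2z-K_s))$ over $z\in K_s$ is $2^{-n}\lambda(K_s)$. Hence for some $z_s\in K_s$, the symmetric set $D_s=(K_s-z_s)\cap(z_s-K_s)$ has at least this volume.

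Put $a=\varepsilon/3$, $y_s=(1-a)s+az_s$ and $E_s=y_s+a^2D_s$. Then $\delta(s,y_s)\le a$ and $E_s\subset y_s+aD_s\subset K_s$. For $w=y_s+a^2d$ with $d\in D_s$, the identities

$$w=(1-a)y_s+a(y_s+ad),\qquad y_s=\frac{w+a(y_s-ad)}{1+a}$$

show that $\delta(y_s,w)\le a$ and $\delta(w,y_s)\le a$.

Take a maximal pairwise disjoint family of the sets $E_s$. By comparison of volumes, it has at most $(2/a^2)^n/v$ members. Every $E_s$ meets some member $E_{s'}$ in a point $w$, and then

$$\delta(s,y_{s'})\le\delta(s,y_s)+\delta(y_s,w)+\delta(w,y_{s'})\le\varepsilon .$$

The centers of the members thus form an $\varepsilon$-cover. □

**Theorem 4.** *Every $v$-uniformly fat set $S\subset\mathbb R^n$ satisfies*

$$V_T(S)\le C\sqrt{(n+\log(1/v))\,T}.$$

*For all $n\ge2$, $v\in(0,1]$ and $T$, some such set has $V_T(S)\ge c\min\{T,\sqrt{(n+\log(1/v))T}\}$.*

*Proof.* Lemma 4 gives $h_k\le Cn(k+1)+\log(1/v)$, and the upper bound follows from (5).

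The lower bound is the standard block construction. On the cube $[0,1]^n$, split time into $\min\{n,T\}$ nearly equal blocks. In each round of block $i$, play $s_i$ or $1-s_i$ according to a fair coin. Khintchine's inequality gives expected regret at least $c\min\{T,\sqrt{nT}\}$.

If $v\le1/2$, let $b=\lfloor\log_2(1/v)\rfloor$. Take the union of $2^b$ disjoint balls of equal radius, centered at distinct unit vectors indexed by $\sigma\in\{0,1\}^b$. For a small enough radius, there are losses $f_\sigma$, each the positive part of an affine function, that vanish on the other balls and have a common minimum $\beta\ge1/2$ on their own ball. In block $i$, play $\max\{f_\sigma:\sigma_i=\text{coin}\}$. Every action pays at least $\beta/2$ in expectation, and the best point of ball $\sigma$ pays $\beta\mathbf 1\{\sigma_i=\text{coin}\}$. With $\min\{b,T\}$ blocks, the regret is at least $c\min\{T,\sqrt{bT}\}$. Use whichever of the two sets gives the larger bound. □

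In particular, every compact convex set admits regret $O(\sqrt{nT})$.

### 4.2. A Dichotomy for Semialgebraic Sets

We use three standard facts (Bochnak et al., 1998; van den Dries, 1998).

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- A semialgebraic equivalence relation has a semialgebraic set of representatives, so it has either finitely or uncountably many classes.
- A positive semialgebraic function on $(0,1)$ exceeds $\varepsilon^b$ for some $b>0$ and all small $\varepsilon$.

**Theorem 5.** *If $S$ is compact and semialgebraic, then either $\chi(S)>0$ and $V_T(S)\ge\chi(S)T$ for all $T$, or $V_T(S)=\Theta(\sqrt T)$.*

*Proof.* Let $f$ be an affine map of $K$ onto $[0,1]$. Playing $f$ or $1-f$ at random shows that $V_T(S)\ge c\sqrt T$. By Theorems 2 and 3, it remains to prove that $\chi(S)=0$ forces $N(\varepsilon)$ to be bounded by a polynomial in $1/\varepsilon$.

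The hull $K$ is semialgebraic by Carathéodory's theorem, and hence so is $\delta$. By Lemma 1(c), so is the relation $F(s)=F(y)$. Define

$$Z_\varepsilon=\{s\in S: F(y)=F(s)\text{ for all }y\in S\cap H(s,\varepsilon)\},\qquad Z=\bigcup_{0<\varepsilon<1}Z_\varepsilon .$$

A point of $S\setminus Z$ is dominated, to any accuracy, by a point of $S$ whose face has larger dimension. This can be repeated at most $n$ times. Hence every point of $S$ is dominated to any accuracy by a point of $Z$.

For $s\in Z_\varepsilon$, the face $F(s)$ is the face of a point in any given $\varepsilon$-cover, so only finitely many faces occur. Thus the relation $F(s)=F(y)$ has countably many classes on the semialgebraic set $Z=\bigcup_{j\ge2}Z_{1/j}$. It therefore has finitely many.

Call $y\in Z$ *$\rho$-deep* if $F(y)$ contains the ball of radius $\rho$ about $y$ in its affine hull. Let $\rho(\varepsilon)$ be the supremum of those $\rho\le1$ for which the $\rho$-deep points form an $\varepsilon$-cover. This function is semialgebraic. It is also positive: take a finite $\varepsilon/2$-cover, and replace each of its points by a point of $Z$ that $\varepsilon/2$-dominates it. So for some $b$ and all small $\varepsilon$, the $\varepsilon^b$-deep points form an $\varepsilon$-cover.

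In each of the finitely many classes, choose a maximal $\varepsilon^{b+1}$-separated set of $\varepsilon^b$-deep points. Every $\varepsilon^b$-deep point $y$ is within distance $\varepsilon^{b+1}$ of a chosen point $y'$ with the same face. Then

$$y'+\frac{1-\varepsilon}{\varepsilon}(y'-y)\in F(y'),$$

so $\delta(y,y')\le\varepsilon$. It follows that $N(2\varepsilon)=O(\varepsilon^{-n(b+1)})$. □

## 5. Computing the Thinness

When the hull is strictly convex, the thinness is the largest ratio of a homothet that touches $S$ only at a non-isolated center.

**Proposition 1.** *Suppose that $K$ has nonempty interior and its boundary contains no segment. Then*

$$\chi(S)=\sup\{\varepsilon: H(s,\varepsilon)\cap S=\{s\}\text{ for some non-isolated }s\in S\},$$

*where the supremum of the empty set is $0$.*

*Proof.* Suppose that $s$ is non-isolated and $H(s,\varepsilon)\cap S=\{s\}$ with $\varepsilon>0$. Then $\varepsilon<1$ and $s\in\partial K$, so $F(s)=\{s\}$. In a finite $\varepsilon$-cover, one point $y$ would $\varepsilon$-dominate a sequence $s_j\to s$ in $S\setminus\{s\}$. Passing to the limit gives $y\in H(s,\varepsilon)$, so $y=s$. This contradicts Lemma 1(c), and hence $\chi(S)\ge\varepsilon$.

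Conversely, let $\varepsilon<\varepsilon'<1$ both exceed the supremum. Each non-isolated $s$ is $\varepsilon$-dominated by some $y\in S\setminus\{s\}$, and Lemma 1(c) forces $y$ to be interior to $K$. Writing $y=(1-\varepsilon)s+\varepsilon k$ with $k\in K$, we find

$$\frac{y-(1-\varepsilon')s}{\varepsilon'}=\frac{(\varepsilon'-\varepsilon)y+\varepsilon(1-\varepsilon')k}{\varepsilon'(1-\varepsilon)}\in\operatorname{int}K .$$

Thus $y$ $\varepsilon'$-dominates an open neighborhood of $s$ in $S$. Finitely many such neighborhoods cover the compact set of non-isolated points. Only finitely many points of $S$ remain, and each dominates itself. So $N(\varepsilon')<\infty$. □

**Proposition 2.** *A compact convex set $K$ is a polytope if and only if every compact $S$ with hull $K$ has $\chi(S)=0$.*

*Proof.* Let $K$ be a polytope, given in its affine hull by affine inequalities $a_1,\dots,a_m\ge0$ with $a_i\le1$ on $K$. For $0<\varepsilon<1$, we have $y\in H(s,\varepsilon)$ exactly when $a_i(y)\ge(1-\varepsilon)a_i(s)$ for all $i$. Give each $s\in S$ the label

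$$\big(\lfloor\log a_i(s)/\log(1-\varepsilon)\rfloor\big)_{i\le m}\in\{0,1,\dots,\infty\}^m .$$

If the label of $y$ is coordinatewise at most that of $s$, then $y$ $\varepsilon$-dominates $s$. By Dickson's lemma, which holds in any finite product of well-orders, the labels have finitely many minimal elements. One point for each of them gives a finite $\varepsilon$-cover.

If $K$ is not a polytope, let $S$ be the closure of its set of extreme points. Let $d\ge1$ be the least integer such that finitely many faces of dimension at most $d$ cover the extreme points. Every $y\in S$ lies in a face of dimension below $d$ or in the relative boundary of a face of dimension $d$, so $\dim F(y)<d$. By Lemma 1(c), a finite $\varepsilon$-cover with $\varepsilon<1$ would contradict the minimality of $d$. Hence $\chi(S)=1$. □

## 6. Examples

**Example 1 (A disk with a hole).** Remove from the closed unit disk an open disk of radius $\rho\in(0,1)$ contained in it. Each $H(s,\varepsilon)$ is a disk of radius $\varepsilon$.

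If the hole is at positive distance from the unit circle, Proposition 1 gives $\chi(S)=0$, and Theorem 5 gives $V_T(S)=\Theta(\sqrt T)$.

If the hole is tangent to the circle at $s$, then $H(s,\varepsilon)$ meets $S$ only at $s$ for every $\varepsilon<\rho$. No disk of radius larger than $\rho$ inside $K$ meets $S$ in a single point. Therefore

$$V_T(S)\ge\rho T\quad\text{for all }T,\qquad V_T(S)/T\to\rho .$$

For uniformly Lipschitz losses, both sets admit sublinear regret.

**Example 2 (Intermediate rates).** For every $p>1$, there is a compact set with $\log N(\varepsilon)=O(\varepsilon^{-p})$ and $V_T(S)=\Theta(T^{p/(p+1)})$. Thus every exponent in $(1/2,1)$ occurs, and the rate given by (5) is attained.

Let $K=\{(h,w)\in[0,1]\times\mathbb R^2:|w|\le h\}$. For $j\ge1$, let $P_j$ consist of $2^{\lceil2^{jp}\rceil}$ points $2^{-j}(1,z)$ with $|z|=1$ and $z_1\ge3/4$. Let $S$ be the union of the axis of $K$, its top disk, and all the sets $P_j$.

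The axis and the disk are convex, so they have covers of polynomial size by Lemma 4. A point $a(1,z)$ is $a$-dominated by the axis point $(2a(1-a),0)$. Hence a $2\varepsilon$-cover needs only the sets $P_j$ with $2^{-j}>\varepsilon$ in addition. This gives $\log N(\varepsilon)=O(\varepsilon^{-p})$, and (5) gives the upper bound.

For the lower bound, fix $j$ and put $a=2^{-j}$. The loss

$$f=\tfrac12\max\{0,\ 3a/4-w_1,\ h-a\}$$

vanishes on $P_j$ and is at least $a/8$ on $S\setminus P_j$. For large $\Lambda$, the loss $f_z=\max\{0,1-\Lambda(h-\langle z,w\rangle)\}$ equals $1$ at $a(1,z)$ and vanishes on the rest of $P_j$.

The adversary keeps a set $Q$, initially $P_j$. Whenever $|Q|\ge2$ and $x^{(t)}(Q)\ge1/2$, it discards the half of $Q$ with more mass. In every round it then plays the maximum of $f$ and the functions $f_z$ of all discarded points. While $|Q|\ge2$, each round costs the algorithm at least $a/16$, and each halving costs at least $1/4$. A surviving point pays nothing, so

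$$V_T(S)\ge\min\{aT/16,\ a^{-p}/4\}.$$

Choosing $a$ of order $T^{-1/(p+1)}$ proves the claim.

## 7. Concluding Remarks

Against bounded convex losses, every algorithm needs a weak form of fatness. The homothety argument behind the analysis of Hedge turns out to be exact: once the prior is optimized, it gives the limiting minimax regret per round on every compact set. Uniform fatness is stronger than necessary, and it guarantees the rate $\sqrt{(n+\log(1/v))T}$.

We have not determined the exact rate for every set with $\chi(S)=0$. If $\log N(\varepsilon)$ is of order $\varepsilon^{-p}$ with $p>1$, our bounds place the regret exponent between $\max\{1/2,1-1/p\}$ and $p/(p+1)$, and Example 2 attains the upper end. Our algorithms also use covers that may be exponentially large in $n$. It remains open whether the rate of Theorem 4 can be reached in polynomial time on convex sets.
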